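# Universality and Worst-Case Convergence of Joint Laplacian Stratified Models with Least-Squares Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint Laplacian stratified model of Cheng, Zhang, Agrawal and Boyd fits $K$ local models together with a graph on them. Its convergence guarantee depends on a Kurdyka–Łojasiewicz (KL) parameter $s$ that is left undetermined. We ask how much more can be guaranteed when every local model is a ridge regression. We use as many features as strata, a constant prior graph, and hyperparameters that satisfy one explicit inequality. In this setting the model is universal: every nonempty compact real algebraic set is homeomorphic to a union of components of the set of global minimizers of some instance. With at most $K$ strata and $K$ features, the worst-case KL parameter is $2^{-\Theta(K^2)}$. From suitable starting points, $k$ iterations of the proposed algorithm with small fixed stepsizes leave a distance $\Omega(k^{-2^{-\Omega(K^2)}})$ to the minimizer. For one fixed choice of hyperparameters, comparing the optimal value exactly with a threshold is hard for the existential theory of the reals. Under the exponential time hypothesis, it cannot be done in time $2^{o(K^2)}$ times a polynomial.

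## 1 Introduction

**Joint Laplacian stratified models.** Let $\Theta=[\theta_1\cdots\theta_K]\in\mathbf R^{n\times K}$ hold the parameters of $K$ strata. Let $W$ be a symmetric nonnegative matrix with zero diagonal, and let $L=\mathrm{diag}(W\mathbf 1)-W$ be its Laplacian. Cheng, Zhang, Agrawal and Boyd [CZAB23] estimate $\mathbf x=(\Theta,W)$ by minimizing
$$
\begin{aligned}
F(\Theta,W)={}&\sum_{k=1}^K\big(l_k(\theta_k)+r(\theta_k)\big)+\tfrac12\mathrm{Tr}(\Theta L\Theta^T)-\lambda_1\log\det(\mu I+L)\\
&+\lambda_2\Big(\tfrac{1-\eta}{2}\|W-W_0\|_F^2+\eta\|W\|_1\Big).
\end{aligned}\tag{1.1}
$$
Here $l_k$ is a local loss, $r$ is a local regularizer, $W_0$ is a prior graph, and $\eta\in[0,1]$. We set $F=+\infty$ at infeasible $W$.

**The convergence guarantee.** We say that $F$ satisfies the KL inequality with parameter $s\in(0,1]$ at $\bar{\mathbf x}$ if
$$
(F(\mathbf x)-F(\bar{\mathbf x}))^{1-s}\le C\,\mathrm{dist}(0,\partial F(\mathbf x))\tag{1.2}
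$$
for all feasible $\mathbf x$ near $\bar{\mathbf x}$ with $F(\mathbf x)>F(\bar{\mathbf x})$. The number $1-s$ is often called the KL exponent.

Theorem 2 of [CZAB23] analyzes the monotone accelerated proximal gradient method (MAPG). The objective values converge at least linearly if $s\ge1/2$, and at rate $O(k^{-1/(1-2s)})$ otherwise. The theorem does not determine $s$, and it promises only critical points.

**Least-squares instances.** A general loss can be degenerate or hard to minimize on its own, so we study the simplest losses. In a *least-squares instance*, each $l_k$ is a linear least-squares loss up to an additive constant, and $r(\theta)=\frac\mu2\|\theta\|^2$ as in the Bayesian interpretation in [CZAB23, §3.2]. Every quadratic with Hessian $\succ\mu I$ has the form $l_k+r$. For these instances, $F$ is strongly convex in $\Theta$ and convex in $W$.

**Contributions.** First, we show that least-squares instances can simulate arbitrary polynomial systems with compact solution sets (Theorem 1 and Corollary 2). Second, we derive hardness results for exact global optimization (Theorem 3). Third, we prove matching bounds $2^{-\Theta(K^2)}$ on the worst-case parameter $s$ (Theorem 4), and show that MAPG is slow on the extremal instance (Theorem 5).

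The constructions use $n=K$ features and Assumption 3.1, and Theorem 3 uses one fixed choice of hyperparameters. We prove no lower bound for fixed $n$ or for random data.

Throughout, $\Pi=I-\mathbf 1\mathbf 1^T/K$ and $\beta=\lambda_2(1-\eta)$. We write $f\asymp g$ if $cg\le f\le Cg$ near the point in question, with positive constants that may depend on the instance.

## 2 Motivation: A double well in the spectrum

Take $\eta=1$, $n=K$, and $l_k(\theta)+r(\theta)=\frac h2\|\theta\|^2-b\,e_k^T\theta$. For a fixed graph, the best parameters are $\Theta=b(hI+L)^{-1}$. Substituting them into (1.1) leaves $\mathrm{Tr}\,\psi(L)$, where
$$
\psi(t)=-\lambda_1\log(\mu+t)+\lambda_2t-\frac{b^2}{2(h+t)}.
$$
The last term is concave, and it can cancel the curvature of the logarithm. For example, $\lambda_1=8$, $\lambda_2=2/3$, $\mu=1$, $h=5/2$ and $b=9$ give
$$
\psi'(t)=\frac{2(t-2)^3}{3(1+t)(t+5/2)^2}.
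$$

A small change in the data splits this flat minimum into two wells $t_0\pm\varepsilon$ of equal depth. The optimal Laplacians are then $L=t_0\Pi+\varepsilon S$, where $S$ is any symmetric matrix with $S\mathbf 1=0$ and $S^2=\Pi$. Further samples in stratum $k$ can penalize the distance from $\theta_k$ to any affine subspace, and this constrains the $k$th column of $S$.

The model therefore solves the matrix equation $S^2=\Pi$ under affine constraints on each column. We show that this problem has room for order $K^2$ squaring operations, and that the mechanism survives the Frobenius penalty in (1.1).

## 3 Our construction

### 3.1 Quadratic systems

For $\xi\in\mathbf R^{m\times m}$, define
$$
\Phi(\xi)_{ij}=\sum_{\ell\in\mathbf Z}10^{-4\ell^2}\,\xi_{i,j+\ell}\,\xi_{i-\ell,j},
$$
where entries outside the matrix are zero. This map approximates entrywise squaring in three senses, each immediate from the definition.

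- **(P1)** If $\xi$ vanishes outside its first row, then $\Phi(\xi)_{ij}=\xi_{ij}^2$.
- **(P2)** For every $\xi$, we have $|\Phi(\xi)_{ij}-\xi_{ij}^2|\le3\cdot10^{-4}\max_{i',j'}\xi_{i'j'}^2$.
- **(P3)** Every monomial of $\Phi(\xi)_{ij}-\xi_{ij}^2$ contains an entry that follows $(i,j)$ in lexicographic order.

A *system of order $m$* is a list of affine equations in the entries of $z=(\xi,\zeta)\in(\mathbf R^{m\times m})^2$. Each equation involves one, two or three variables, and each variable occurs in at most three equations. Let $\mathcal L$ be the affine set defined by these equations. The *solution set* of the system is
$$
V=\{(\xi,\zeta)\in\mathcal L:\ \zeta=\Phi(\xi)\}.
$$

### 3.2 Universality

Define
$$
\Gamma(u)=\frac{\lambda_1}{4u}-\frac{3\beta u}{2}-\frac{3\beta^2u^3}{4\lambda_1}.
$$

**Assumption 3.1.** *We have $\lambda_1,\lambda_2,\mu>0$, the prior is $W_0=w_0(\mathbf 1\mathbf 1^T-I)$ with $w_0\ge0$, and $\Gamma(\mu)>\lambda_2\eta-\beta w_0$.*

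With no prior ($w_0=0$), the inequality holds whenever $\lambda_2$ or $\mu$ is small enough. It holds for the hyperparameters of both experiments without a prior in [CZAB23, §6.2]. The wine experiment has $\Gamma(\mu)>6$ and $\lambda_2\eta=2\cdot10^{-4}$. The concrete experiment has $\Gamma(\mu)>624$ and $\lambda_2\eta=10^{-2}$. If $\eta<1$, the inequality also holds for all large $w_0$.

**Theorem 1.** *Fix hyperparameters satisfying Assumption 3.1. For every system of order $m$ with bounded solution set $V$, there are a least-squares instance with $K=n=207m$ and a number $F^*$ such that:*

1. *$F\ge F^*$, and the value $F^*$ is attained if and only if $V\neq\emptyset$.*
2. *$V$ is homeomorphic to an open and closed subset of $\{F=F^*\}$.*
3. *Near the image of any $z^*\in V$, all edge weights are positive, and there are analytic coordinates $(z,w)$ centered at $(z^*,0)$, with $z\in\mathcal L$, in which*
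$$
F-F^*\asymp\|\zeta-\Phi(\xi)\|^2+\|w\|^2.
$$

*The Hessian of each $l_k+r$ lies between $\mu I$ and $CKI$, where $C$ depends only on the hyperparameters.*

The proof is in Appendix A.

**Corollary 2.** *Under Assumption 3.1, every nonempty compact real algebraic set is homeomorphic to a union of connected components of the set of global minimizers of some least-squares instance.*

*Proof.* Evaluate the defining polynomials by affine operations and squarings, using $2uv=(u+v)^2-u^2-v^2$. Store the inputs and intermediate values in the first row of $\xi$, and set the other entries of $\xi$ to zero. By (P1), a squaring is an equation $\xi_{1j'}=\zeta_{1j}$. Chains of copies keep each variable in at most three equations. Finally, equate the outputs to zero. Then $V$ is the graph of a polynomial map over the given set, and Theorem 1 applies. ∎

### 3.3 Hardness of global optimization

The class $\exists\mathbf R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations. The exponential time hypothesis (ETH) implies that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [IPZ01].

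**Theorem 3.** *Fix $\lambda_1=8$, $\lambda_2=2/3$ and $\eta=\mu=1$. Given a least-squares instance with $n=K$ whose losses have rational coefficients, and rationals $\tau_1$ and $\tau_2>0$, consider deciding whether $\min F\le\tau_1-\log\tau_2$.*

1. *This problem is $\exists\mathbf R$-hard.*
2. *Under ETH, it cannot be solved in time $2^{o(K^2)}$ times a polynomial in the input length.*

The proof is in Appendix B.

**Remark 1.** Theorem 3 concerns exact comparison and makes no claim about coarse approximation. Its second part rules out $K^{O(K)}$ algorithms, such as those that enumerate the partitions or spanning forests of the strata and do polynomial work for each.

## 4 Comparison with existing work

**KL exponents in learning problems.** Li and Pong [LP18] establish $s=1/2$ for many regularized least-squares models. Josz and Ouyang [JO26] compute exponents through composition and symmetry. Elhishi, Roux and d'Aspremont [ERA26] find the sharp worst-case exponents of deep matrix factorization. We know of no earlier explicit bound on $s$ for (1.1).

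**Effective Łojasiewicz inequalities.** Chains of repeated powers are the classical source of exponentially poor exponents [Kol99]. Sturm's example for linear matrix inequalities is exponential in the order of the matrix [Stu00]. We also use a chain of squarings, but fit one of length $\Omega(K^2)$ into a graph with $K$ nodes.

For polynomials of degree $d$ in $N$ variables, D'Acunto and Kurdyka [DK05] prove $s\ge d^{-O(N)}$. Their theorem does not cover the log-determinant. Our upper bound borrows their idea of following the points of smallest gradient on each level set.

**Universality.** Results of this type go back to Mnëv [Mnë88]. Related results are known for linkages [KM02, Sch13] and for neural network training [AKM21]. In (1.1) the graph is itself a variable, so a reduction cannot prescribe a wiring diagram. Our construction encodes the system entirely in the local quadratic losses.

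**Tools taken from elsewhere.** The quadratic weights behind $\Phi$ adapt Strassen's degeneration of matrix multiplication to independent products [Str87]. We also use the Halmos dilation of a contraction [Hal50] and the Paley matrix of order nine. The double well in Appendix A.2 is modeled on the error formula for multipoint Padé approximation of a Markov function.

## 5 Optimization: The worst-case convergence rate

### 5.1 Algorithm

MAPG is due to Li and Lin [LL15]. Following [CZAB23], write $F=f+g$, where $g$ contains $r$, the $\ell_1$ penalty and the constraints. Let $P_\alpha(\mathbf x)=\mathbf{prox}_{\alpha g}(\mathbf x-\alpha\nabla f(\mathbf x))$. Starting from $\mathbf z_1=\mathbf x_1=\mathbf x_0$, $t_0=0$ and $t_1=1$, the method computes
$$
\mathbf y_k=\mathbf x_k+\frac{t_{k-1}}{t_k}(\mathbf z_k-\mathbf x_k)+\frac{t_{k-1}-1}{t_k}(\mathbf x_k-\mathbf x_{k-1}),
$$
$$
\mathbf z_{k+1}=P_{\alpha_y}(\mathbf y_k),\qquad \mathbf v_{k+1}=P_{\alpha_x}(\mathbf x_k),\qquad t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big).
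$$
The next iterate $\mathbf x_{k+1}$ is whichever of $\mathbf z_{k+1}$ and $\mathbf v_{k+1}$ has the smaller objective value.

### 5.2 Convergence analysis

**Theorem 4.**

1. *There is an absolute constant $C$ such that every least-squares instance, with $\mu>0$ and any other hyperparameters and prior, satisfies (1.2) at every feasible point with $s=2^{-C(K^2+nK)}$.*
2. *Under Assumption 3.1, for every $m\ge1$ there is a least-squares instance with $K=n=207m$ and an isolated global minimizer $\mathbf x^*$ such that*
$$
F-F^*\asymp|u|^p+\|w\|^2,\qquad p=2^{m^2+1},\tag{5.1}
$$
*in analytic coordinates $(u,w)$ centered at $\mathbf x^*$, with $u$ scalar. Inequality (1.2) fails at $\mathbf x^*$ for every $s>1/p$.*

*Thus, under Assumption 3.1, the worst-case KL parameter over least-squares instances with at most $K$ strata and $K$ features is $2^{-\Theta(K^2)}$.*

*Proof sketch.* For part 1, the smallest squared gradient on a level set satisfies a polynomial differential equation of controlled degree. This bounds the denominator of its leading exponent. For part 2, we apply Theorem 1 to a chain of $m^2$ squarings and use (P3) to control the cross terms. Appendix C gives the complete proof.

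A poor KL parameter does not by itself make an accelerated method slow, so we bound the iterates directly.

**Theorem 5.** *For the instance in part 2 of Theorem 4, there is $\alpha_0>0$ with the following property. For all stepsizes $\alpha_x,\alpha_y\in(0,\alpha_0]$ there is $c>0$ such that, for every large $k$, some starting point gives*
$$
\|\mathbf x_j-\mathbf x^*\|\ge c\,k^{-4/(p-2)},\qquad F(\mathbf x_j)-F^*\ge c\,k^{-4p/(p-2)}\qquad\text{for all }j\le k.
$$
*These iterates lie in a neighborhood of $\mathbf x^*$ that shrinks to $\mathbf x^*$ as $k\to\infty$.*

The proof is in Appendix D.

**Remark 2.** The starting point depends on $k$, so Theorem 5 limits guarantees that hold uniformly over starting points near $\mathbf x^*$. No such guarantee can be linear. Any such guarantee of distance $\epsilon$ requires $\Omega(\epsilon^{-(p-2)/4})$ iterations, where $p=2^{\Omega(K^2)}$.

## References

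[AKM21] M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2021.

[BPR06] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[CZAB23] Z. Cheng, J. Zhang, A. Agrawal, S. Boyd. Joint graph learning and model fitting in Laplacian regularized stratified models. arXiv:2305.02573, 2023.

[DK05] D. D'Acunto, K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.* 87, 2005.

[DM96] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[ERA26] A. Elhishi, C. Roux, A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.

[Hal50] P. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.* 2, 1950.

[IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

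[JO26] C. Josz, W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.

[KM02] M. Kapovich, J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology* 41, 2002.

[Kol99] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* 38, 1999.

[LL15] H. Li, Z. Lin. Accelerated proximal gradient methods for nonconvex programming. *NeurIPS*, 2015.

[LP18] G. Li, T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.* 18, 2018.

[Mnë88] N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.

[Sch13] M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*. Springer, 2013.

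[Str87] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376, 1987.

[Stu00] J. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.

## A Proof of Theorem 1

### A.1 From quadratic systems to the equation $S^2=\Pi$

Set $K=207m$ and $\sigma=(23m-1)/K$.

**Lemma A.1.** *Given a system of order $m$ with bounded $V$, there are nonempty affine subspaces $\mathcal C_1,\dots,\mathcal C_K\subset\mathbf 1^\perp$ such that every vector in $\mathcal C_k$ has $k$th entry $\sigma$, and the sets*
$$
\mathcal S=\{S=S^T:\ Se_k\in\mathcal C_k\text{ for all }k\},\qquad \mathcal Z=\{S\in\mathcal S:\ S^2=\Pi\}
$$
*have the following properties.*

*(a) $\mathcal Z$ is nonempty if and only if $V$ is, and $V$ is homeomorphic to an open and closed subset of $\mathcal Z$.*

*(b) Near the image of $z^*\in V$, the space $\mathcal S$ has analytic coordinates $(z,w')$, with $z\in\mathcal L$, in which $\|S^2-\Pi\|\asymp\|\zeta-\Phi(\xi)\|+\|w'\|$.*

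*(c) Given a rational system and a bound on $V$, the $\mathcal C_k$ are rational and computable in polynomial time.*

*Proof.* **Step 1: one matrix product.** Let $\varrho>0$ be a small rational, and put $\omega_{ij}=\varrho\,10^{-2(i+j)^2}$. Define $X,Y\in\mathbf R^{m\times2m}$, with columns indexed by $-m+1,\dots,m$, and $Z\in\mathbf R^{m\times m}$ by
$$
X_{i,j-i}=Y_{j,j-i}=\omega_{ij}\xi_{ij},\qquad Z_{ij}=-2\omega_{ij}^2\zeta_{ij}.
$$
All other entries of $X$ and $Y$ are zero. Since $\omega_{i,j+\ell}\,\omega_{i-\ell,j}=10^{-4\ell^2}\omega_{ij}^2$, we have $(XY^T)_{ij}=\omega_{ij}^2\Phi(\xi)_{ij}$.

Say that an equation *touches* $i$ if it contains a variable with first index $i$. Each index is touched by at most $6m$ equations, and each equation touches at most three indices. We can therefore color the equations greedily with $18m$ colors, so that equations of the same color touch disjoint sets of indices.

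Write each equation as a linear form equal to a constant, and define $H\in\mathbf R^{m\times18m}$ as follows. If an equation of color $j$ touches $i$, then $H_{ij}$ is $\varrho$ times the part of its linear form with first index $i$. Otherwise $H_{ij}=0$. Set
$$
B(z)=\begin{bmatrix}B_1\\B_2\end{bmatrix}=\begin{bmatrix}X&Z&H\\Y&\frac12I&0\end{bmatrix}\in\mathbf R^{2m\times21m}.
$$
The map $z\mapsto B(z)$ is affine and injective, and
$$
(B_1B_2^T)_{ij}=\omega_{ij}^2\big(\Phi(\xi)_{ij}-\zeta_{ij}\big).\tag{A.1}
$$
Choose $\varrho$ so small that $B(z)$ has operator norm at most $3/4$ on $V$.

The set $B(\mathcal L)$ is cut out by affine conditions that each involve a single row or a single column. Apart from the constant entries, there are three kinds of condition:

- The relation $X_{i,j-i}=Y_{j,j-i}$ lies in one column.
- The entry $H_{ij}$ is a linear function of row $i$ of $[X\ Z]$.
- Each equation of the system prescribes a sum of entries in one column of $H$.

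**Step 2: dilation.** Let $\mathcal M$ be the set of symmetric matrices of order $23m$ of the form
$$
M=\begin{bmatrix}A&B\\B^T&-D\end{bmatrix},\qquad A=\mathrm{diag}(A_1,A_2),\qquad B\in B(\mathcal L),
$$
where $A_1$ and $A_2$ have order $m$. By Step 1, there are nonempty affine spaces $\mathcal M_i$ such that $\mathcal M$ consists of the symmetric matrices whose $i$th column lies in $\mathcal M_i$ for every $i$.

If $M^2=I$, then $A^2+BB^T=I$. Hence $B_1B_2^T=0$, and $z\in V$ by (A.1). Conversely, define
$$
A_i(z)=(I-B_iB_i^T)^{1/2},\qquad D(z)=(I-B^TB)^{1/2}.
$$
For $z\in V$ we have $A(z)=(I-BB^T)^{1/2}$ and $A(z)B=BD(z)$, so these blocks give $M^2=I$.

In every solution, $A^2=I-BB^T$ and $D^2=I-B^TB$ are invertible. The solutions with $A,D\succ0$ therefore form an open and closed subset. They are exactly the solutions just constructed.

Near such a solution,
$$
\|M^2-I\|\asymp\|\zeta-\Phi(\xi)\|+\|A-A(z)\|+\|D-D(z)\|.\tag{A.2}
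$$
For the lower bound, $M^2-I$ contains the blocks $B_1B_2^T$, $A_i^2-A_i(z)^2$ and $D^2-D(z)^2$, and the square root is analytic on positive definite matrices. For the upper bound, compare $M$ with the exact involution whose blocks are $(I-BB^T)^{1/2}$, $B$ and $-D(z)$. Their distance is at most a constant times the right side of (A.2). We take $w'=(A-A(z),D-D(z))$.

**Step 3: zero row sums and constant diagonal.** Let $J_q$ be the all-ones matrix of order $q$, and let $\Pi_q=I-J_q/q$. With $O=J_3-I$, put
$$
T=\tfrac13(I\otimes O+O\otimes I-O\otimes O).
$$
This matrix has zero diagonal and off-diagonal entries $\pm1/3$. Since $O$ has eigenvalues $2,-1,-1$, we have $T\mathbf 1=0$ and $T^2=\Pi_9$. Define
$$
S=M\otimes T+\Pi_{23m}\otimes J_9/9.\tag{A.3}
$$
Then $S^2-\Pi=(M^2-I)\otimes\Pi_9$. For $k=(i,\alpha)$, let
$$
\mathcal C_k=\{v\otimes Te_\alpha+\Pi_{23m}e_i\otimes\mathbf 1/9:\ v\in\mathcal M_i\}.
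$$
These vectors are orthogonal to $\mathbf 1$ and have $k$th entry $\sigma$.

Suppose a symmetric matrix has columns of this form, with vectors $v_{i\alpha}$. Symmetry gives $v_{i\alpha}(j)=v_{j\alpha'}(i)$ whenever $\alpha\ne\alpha'$. Any two values of $\alpha$ differ from some common $\alpha'$, so $v_{i\alpha}$ does not depend on $\alpha$. These vectors are then the columns of a symmetric $M\in\mathcal M$.

Thus (A.3) is an affine bijection from $\mathcal M$ to $\mathcal S$, and (a) and (b) follow from Step 2. Part (c) follows from the explicit formulas. ∎

### A.2 The double well

For $0\le\varepsilon<t_0$, put $t_\pm=t_0\pm\varepsilon$ and $q(t)=(t-t_-)(t-t_+)$. Let $\nu(du)=\lambda_1\,du/q(-u)^2$ on $[\mu,\infty)$. Denote its mass by $\nu_0$ and its mean by $\bar u>\mu$. Set
$$
h=\bar u+\frac{\beta}{2\nu_0},\qquad\gamma=q(-h),\qquad a=\nu_0\gamma^2,\qquad c=\int(u-h)(u+h+4t_0)\,\nu(du).
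$$
For $t\ge0$, define
$$
\psi(t)=q(t)^2\left(\int\frac{\nu(du)}{u+t}-\frac{\nu_0}{h+t}\right).
$$
Polynomial division gives
$$
\frac{q(t)^2}{u+t}=\frac{q(-u)^2}{u+t}+t^3-(u+4t_0)t^2+(u^2+4t_0u+6t_0^2-2\varepsilon^2)t+\text{const}(u).
$$
Subtract the same identity at $u=h$, subtract the values at $t=0$, and integrate against $\nu$. The result is
$$
\psi(t)=-\lambda_1\log(\mu+t)+\frac\beta2t^2+ct-\frac a{h+t}+\text{const}.\tag{A.4}
$$

We split $\psi=\psi_0+\psi_1$, where
$$
\psi_0(t)=q(t)^2\left(\int\frac{\nu(du)}{u+t}-\frac{\nu_0}{\bar u+t}\right),\qquad \psi_1(t)=\frac\beta2\,\frac{q(t)^2}{(\bar u+t)(h+t)}.
$$
By the strict form of Jensen's inequality, $\psi_0$ equals $q^2$ times a positive continuous function.

We now choose $t_0$ and $\varepsilon>0$ so that
$$
c=\lambda_2\eta-\beta(w_0+d),\qquad\text{where }d=(1-1/K)t_0+\varepsilon\sigma.\tag{A.5}
$$
At $\varepsilon=0$, direct integration gives $\nu_0=\lambda_1/(3(\mu+t_0)^3)$ and $\bar u+t_0=\frac32(\mu+t_0)$. It follows that
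$$
c+\beta t_0=\frac{\lambda_1}{\mu+t_0}-\nu_0(h+t_0)^2=\Gamma(\mu+t_0).
$$
In that case (A.5) reads $\Gamma(\mu+t_0)-\beta t_0/K=\lambda_2\eta-\beta w_0$.

By Assumption 3.1, the left side is larger at some small $t_0=t'>0$. It is smaller at some large $t_0=t''$. Indeed, $\Gamma\to-\infty$ if $\beta>0$, while $\Gamma\to0<\lambda_2\eta$ if $\beta=0$. Both $t'$ and $t''$ can be chosen independently of $K$.

These strict inequalities persist for small $\varepsilon\in(0,t'/K)$. The intermediate value theorem then gives a solution $t_0\in[t',t'']$ of (A.5). In particular, $h$ is bounded independently of $K$.

### A.3 The losses

Let $G=(hI+L)^{-1}$. Define numbers $g_0,g_1$ and a symmetric matrix $S=S(W)$ with $S\mathbf 1=0$ by
$$
g_0\pm g_1=\frac1{h+t_\pm},\qquad G=\frac{\mathbf 1\mathbf 1^T}{Kh}+g_0\Pi+g_1S.\tag{A.6}
$$
An eigenvalue $t$ of $L$ on $\mathbf 1^\perp$ corresponds to an eigenvalue $y$ of $S$ with
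$$
y^2-1=\frac{q(t)}{g_1^2\,\gamma\,(h+t)^2}.\tag{A.7}
$$
Put $b=\sqrt{2a}$, $\delta_0=Kh^2/\bar u$ and $\delta=2\delta_0$. The instance is
$$
l_k(\theta)+r(\theta)=\frac h2\|\theta\|^2-b\,e_k^T\theta+\frac\delta2\,\mathrm{dist}(\theta,\mathcal A_k)^2,\qquad
\mathcal A_k=b\Big(\frac{\mathbf 1}{Kh}+g_0\Pi e_k+g_1\mathcal C_k\Big).\tag{A.8}
$$
Its Hessians lie between $hI\succ\mu I$ and $(h+\delta)I$, where $\delta=O(K)$.

Let $E=\Theta-bG$, and define
$$
Q=\tfrac12\mathrm{Tr}\big(E(hI+L)E^T\big)+\frac\delta2\sum_k\mathrm{dist}(\theta_k,\mathcal A_k)^2.
$$
Completing the square shows that the first two terms of (1.1) sum to $Q-a\,\mathrm{Tr}\,G$. We also have $\|W\|_1=\mathrm{Tr}\,L$, $\langle W,W_0\rangle=w_0\mathrm{Tr}\,L$ and $\|W\|_F^2=\mathrm{Tr}\,L^2-\sum_kL_{kk}^2$. By (A.4) and (A.5), there is a constant $F^*$ such that
$$
F-F^*=\mathrm{Tr}(\psi(L)\Pi)+Q-\frac\beta2\sum_k(L_{kk}-d)^2.\tag{A.9}
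$$

### A.4 Absorbing the negative term

Let $g^*=1/(Kh)+(1-1/K)g_0+\sigma g_1$ and $\Delta_k=G_{kk}-g^*=g_1(S_{kk}-\sigma)$.

Every vector in $\mathcal A_k$ has $k$th entry $bg^*$, so $\mathrm{dist}(\theta_k,\mathcal A_k)\ge|E_{kk}+b\Delta_k|$. By Cauchy–Schwarz, row $k$ of $E$ contributes at least $E_{kk}^2/(2G_{kk})$ to the first term of $Q$. Minimizing over $E_{kk}$ gives
$$
Q\ge\sum_k\frac{a\,\Delta_k^2}{G_{kk}+1/\delta}.\tag{A.10}
$$

Next we use the identity
$$
t=2t_0+h-\frac{\gamma}{h+t}+\frac{q(t)}{h+t}.
$$
At $t_\pm$ it gives $t_0=2t_0+h-\gamma g_0$ and $\varepsilon=-\gamma g_1$. Applying it to $L$ on $\mathbf 1^\perp$ then yields
$$
L_{kk}-d=-\gamma\Delta_k+(q(L)G\Pi)_{kk}.
$$
Cauchy–Schwarz gives $(q(L)G\Pi)_{kk}^2\le U_k\chi_k$, where
$$
U_k=\big(q(L)^2(\bar uI+L)^{-1}G\Pi\big)_{kk},
$$
$$
\chi_k=\big((\bar uI+L)G\Pi\big)_{kk}=1-\frac{\bar u}{Kh}-(h-\bar u)G_{kk}\in(0,1).
$$
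A second application gives $(L_{kk}-d)^2\le U_k+\gamma^2\Delta_k^2/(1-\chi_k)$. Now $\frac\beta2\sum_kU_k=\mathrm{Tr}(\psi_1(L)\Pi)$ and $\frac\beta2\gamma^2=a(h-\bar u)$. Therefore
$$
\frac\beta2\sum_k(L_{kk}-d)^2\le\mathrm{Tr}(\psi_1(L)\Pi)+\sum_k\frac{a\,\Delta_k^2}{G_{kk}+1/\delta_0}.
$$

Since $G_{kk}\le1/h$, (A.10) bounds the last sum by $(1-\tau)Q$, where
$$
1-\tau=\frac{1/h+1/\delta}{1/h+1/\delta_0}<1.
$$
Substituting into (A.9), we obtain, at every feasible point,
$$
\mathrm{Tr}(\psi_0(L)\Pi)+\tau Q\ \le\ F-F^*\ \le\ \mathrm{Tr}(\psi(L)\Pi)+Q.\tag{A.11}
$$

### A.5 Conclusion

By (A.7) and (A.11), $F\ge F^*$, with equality exactly when $E=0$ and $S\in\mathcal Z$. Every $S\in\mathcal Z$ comes from a feasible graph. Indeed, the corresponding matrix $L=t_0\Pi+\varepsilon S$ has off-diagonal entries at most $-t_0/K+\varepsilon<0$. Lemma A.1(a) now gives parts 1 and 2.

Near such a point, $(E,S)$ are analytic coordinates, with $S$ ranging over symmetric matrices with zero row sums. The function $\sum_k\mathrm{dist}(Se_k,\mathcal C_k)^2$ is a nonnegative quadratic with zero set $\mathcal S$, so it is comparable to $\mathrm{dist}(S,\mathcal S)^2$. Hence (A.7) and (A.11) give
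$$
F-F^*\asymp\|E\|^2+\mathrm{dist}(S,\mathcal S)^2+\|S^2-\Pi\|^2.
$$
Split $S$ into its projection onto $\mathcal S$ and a normal component. Replacing $S$ by its projection changes $S^2$ by $O(\mathrm{dist}(S,\mathcal S))$. Part 3 now follows from Lemma A.1(b), with $w$ consisting of $E$, the normal component and $w'$. ∎

## B Proof of Theorem 3

### B.1 A rational instance

The constants in Appendix A.2 involve logarithms. To obtain rational data, we allow the two wells to have slightly different depths.

Let $j=C_0K$ for a large absolute integer $C_0$. Put $\kappa=2j/(1+j^2)$, so that $\sqrt{1-\kappa^2}$ is rational. Set
$$
\alpha=\frac{108}{4-\kappa^2},\qquad h=1+\frac{\alpha(1-\kappa^2)}{18},\qquad b=\frac{\alpha\sqrt{1-\kappa^2}}3,
$$
$$
a=\frac{b^2}2=\alpha(h-1),\qquad g_0=\frac1{3(h-1)},\qquad g_1=\kappa g_0,\qquad\delta=1.
$$
Define $S$ by the second equation of (A.6), and the losses by (A.8). All coefficients are rational, $h>\mu$, and (A.10) still holds. Since $\beta=0$,
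$$
F=\mathrm{Tr}\,\psi(L)+Q,\qquad\psi(t)=-8\log(1+t)+\tfrac23t-\frac a{h+t}.
$$

Corresponding eigenvalues $t$ of $L$ and $y$ of $S$ on $\mathbf 1^\perp$ satisfy
$$
v:=\frac{h-1}{h+t}=\frac{1+\kappa y}{3}\in(0,1).
$$
Write $\Psi(y)=\psi(t)$. Up to a constant, $\Psi=8\log\frac v{1-v}+\frac{\alpha(1-\kappa^2)}{27v}-\alpha v$. Differentiation gives
$$
\Psi'(y)=\frac{\alpha\kappa^4}{81}\cdot\frac{y(y^2-1)}{v^2(1-v)}.
$$
With the convention $\mathrm{sgn}\,0=1$, it follows that
$$
\Psi(y)-\Psi(\mathrm{sgn}\,y)\ge\frac{\alpha\kappa^4}{324}(y^2-1)^2,\qquad \Psi(1)-\Psi(-1)=O(\kappa^5).\tag{B.1}
$$
The second estimate holds because $y(y^2-1)$ is odd and $v=1/3+O(\kappa)$ on $[-1,1]$.

Define $F^*=\psi(0)+(115m-1)\Psi(1)+92m\,\Psi(-1)$. This number has the form $\tau_1-\log\tau_2$, with rationals computable in polynomial time. Let $y_1,\dots,y_{K-1}$ be the eigenvalues of $S$ on $\mathbf 1^\perp$, and let $J=\sum_i\mathrm{sgn}\,y_i-K\sigma$. Then
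$$
F-F^*=\sum_i\big(\Psi(y_i)-\Psi(\mathrm{sgn}\,y_i)\big)+Q+\frac J2\big(\Psi(1)-\Psi(-1)\big).\tag{B.2}
$$
The number $J$ is an integer, and $|y-\mathrm{sgn}\,y|\le|y^2-1|$. Hence
$$
|J|\le J^2\le2K\Big(\sum_i(y_i^2-1)^2+\sum_k(S_{kk}-\sigma)^2\Big).
$$

By (A.10), $Q$ is at least a positive absolute constant times $\kappa^2\sum_k(S_{kk}-\sigma)^2$. Since $K\kappa\le2/C_0$, (B.1) shows that for large $C_0$ the last term of (B.2) is, in absolute value, at most half the sum of the other terms. Thus $F\ge F^*$, with equality exactly when $E=0$ and $S\in\mathcal Z$.

Each $S\in\mathcal Z$ corresponds to a matrix $L$ within $O(\kappa)$ of $2\Pi$ in operator norm. For large $C_0$, this matrix is a feasible Laplacian. Finally, $F$ is coercive, so its minimum is attained. We conclude that
$$
\min F\le F^*\iff V\neq\emptyset.
$$
By Lemma A.1(c), the instance can be computed in polynomial time from a rational system and a bound on $V$.

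### B.2 Part 1

Deciding whether rational polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbf R$-complete [Sch13]. Add a slack variable and an equation placing all the variables on the unit sphere. The proof of Corollary 2 turns these equations into a rational system of polynomial size, with a bound on $V$ of polynomial bit length. Now apply Appendix B.1.

### B.3 Part 2

Take a 3-SAT formula with $N$ clauses. Assign a cell of $\xi$ to each Boolean variable $v$, and impose $\zeta_v=1$. Create a chain of copies of $\xi_v$, one for each occurrence of $v$.

For each clause $c$, let $\ell_1,\ell_2,\ell_3$ be the copies for its literals, with a minus sign for each negation. Assign two more cells $c$ and $c'$, and impose
$$
\xi_{c'}=\ell_1+\ell_2,\qquad\zeta_c=\xi_{c'}+\ell_3+2.
$$
Set the unused entries of $\xi$ to zero. This is a system of order $m=O(\sqrt N)$. Write $R_i(\xi)=\Phi(\xi)_i-\xi_i^2$ for the error in cell $i$.

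Suppose $z\in V$, and let $M=\max_i|\xi_i|$ and $\epsilon_0=3\cdot10^{-4}$. By (P2),
$$
\xi_v^2\le1+\epsilon_0M^2,\qquad \xi_{c'}^2\le4+4\epsilon_0M^2,\qquad \xi_c^2\le5+4\epsilon_0M^2.
$$
Hence $M^2\le6$. Thus $V$ is bounded, and every error is at most $0.002$ in absolute value. If the signs of the $\xi_v$ violated a clause $c$, we would have $\zeta_c<-0.9$. This contradicts $\zeta_c=\xi_c^2+R_c\ge-0.002$.

Conversely, let $s_v\in\{\pm1\}$ be a satisfying assignment. Consider the box $|\xi_v-s_v|\le0.1$, $0\le\xi_c\le3$, with the other entries of $\xi$ given by their linear equations. On this box, $|R_i|\le0.003$ and $\ell_1+\ell_2+\ell_3+2\in[0.7,5.3]$. The continuous map
$$
\xi_v\mapsto s_v\sqrt{1-R_v(\xi)},\qquad \xi_c\mapsto\sqrt{\ell_1+\ell_2+\ell_3+2-R_c(\xi)}
$$
therefore sends the box into itself. By Brouwer's theorem it has a fixed point, which gives a point of $V$.

So the formula is satisfiable if and only if $V\ne\emptyset$. Since $K^2=O(N)$, Appendix B.1 turns an algorithm with the stated running time into a $2^{o(N)}$ algorithm for 3-SAT. ∎

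## C Proof of Theorem 4

### C.1 Part 1

We use the following standard facts.

- Subanalytic families in a compact analytic manifold admit subanalytic selections. A bounded subanalytic function of one variable has a convergent Puiseux expansion at $0^+$. Semialgebraic families admit semialgebraic selections, and these are $C^2$ on a dense open set. See [DM96].
- An analytic function satisfies Łojasiewicz's gradient inequality with some exponent less than one.
- Suppose a subset of $\mathbf R^2$ is defined by one block of $N$ existential quantifiers and polynomials of bounded degree. Then it has a quantifier-free description by polynomials of degree $2^{O(N)}$ [BPR06, Theorem 14.16].

**Removing the constraints.** Use the entries of $\Theta$ and the $W_{ij}$ with $i<j$ as coordinates $x_j$. Choose a compact box that is a neighborhood of $\bar{\mathbf x}$ in the feasible set, with each weight ranging over an interval starting at $0$. Parametrize the box by $x_j=c_j+r_j\cos\varphi_j$.

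The function $\tilde F(\varphi)=F(\mathbf x(\varphi))-F(\bar{\mathbf x})$ is analytic on a torus. If a weight $x_j$ is zero, then $\sin\varphi_j=0$. Hence $\|\nabla\tilde F\|\le C\,\mathrm{dist}(0,\partial F)$, and it suffices to prove the KL inequality for small positive values of $\tilde F$. We may assume that such values occur.

**A planar set.** Let
$$
\Sigma=\big\{(\|\nabla\tilde F(\varphi)\|^2,\chi):\ \nabla\|\nabla\tilde F\|^2(\varphi)=\chi\nabla\tilde F(\varphi)\big\}\subset\mathbf R^2.
$$
Introduce the variables $\cos\varphi_j$ and $\sin\varphi_j$, and a matrix variable $M$ with $M(\mu I+L)=I$. The first and second derivatives of $\tilde F$ are polynomials of bounded degree in these $O(K^2+nK)$ variables. Thus $\Sigma$ is described by polynomials of degree at most $D=2^{O(K^2+nK)}$.

The set $\Sigma$ has empty interior. Otherwise, we could select a $C^2$ witness $\varphi(u,\chi)$ on an open set where $\chi\neq0$. The chain rule would give $du=\chi\,d(\tilde F\circ\varphi)$, so the form $du/\chi$ would be closed, which is false. Consequently, every point of $\Sigma$ is a zero of one of finitely many nonzero polynomials of degree at most $D$.

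**The exponent.** For small $\ell>0$, let $u(\ell)$ be the minimum of $\|\nabla\tilde F\|^2$ on $\{\tilde F=\ell\}$. By the first two facts and compactness, $u(\ell)\sim c\,\ell^{2\vartheta}$ with $c>0$ and $0\le\vartheta<1$. The minimum is attained along a $C^1$ curve $\varphi(\ell)$. The KL inequality holds with $s=1-\vartheta$, so we may assume $\vartheta>0$.

At $\varphi(\ell)$, the Lagrange condition is the equation defining $\Sigma$. Differentiating along the curve shows that its multiplier is $\chi=u'(\ell)\sim2\vartheta c\,\ell^{2\vartheta-1}$. Therefore some nonzero polynomial of degree at most $D$ vanishes at $(u(\ell),u'(\ell))$ along a sequence $\ell\to0$.

Two distinct monomials $u^i\chi^j$ and $u^{i'}\chi^{j'}$ of this polynomial must then have the same order in $\ell$:
$$
2\vartheta(i+j)-j=2\vartheta(i'+j')-j'.
$$
This forces $i+j\neq i'+j'$, so $\vartheta$ is rational with denominator at most $2D$. Since $\vartheta<1$, we obtain $s\ge1/(2D)$.

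### C.2 Part 2

Number the $N=m^2$ cells lexicographically. Consider the system
$$
\zeta_i=\xi_{i+1}\quad(i<N),\qquad\zeta_N=0.
$$
Applying (P2) at an entry of largest absolute value shows that $V$ is bounded. We apply Theorem 1 at $z^*=0$.

With $\xi_{N+1}=0$, the residuals are $\rho_i=\xi_i^2+R_i(\xi)-\xi_{i+1}$. By (P3), every monomial of the quadratic form $R_i$ contains a variable of index greater than $i$. In particular, $R_N=0$.

The functions $(u,\rho_1,\dots,\rho_{N-1})$ with $u=\xi_1$ are analytic coordinates near $0$. Let $o_i\ge1$ be the order of vanishing of $\xi_i$ in $u$ along the curve $\rho_1=\dots=\rho_{N-1}=0$. We show by induction that $o_i=2^{i-1}$.

Suppose $i<N$ and $o_i$ is finite. Put $o=\min_{j>i}o_j$. This number is finite, since otherwise $\xi_i^2=\xi_{i+1}-R_i$ would vanish identically. For $j\ge i$, the order of $R_j$ exceeds $o$. For $j>i$, the order of $\xi_j^2$ also exceeds $o$. Hence $o_{j+1}>o$ for $i<j<N$, which forces $o=o_{i+1}$. Now $\xi_i^2=\xi_{i+1}-R_i$ gives $o_{i+1}=2o_i$.

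It follows that $\rho_N=\xi_N^2$ has order $2^N$ on the curve. Therefore $\|\rho\|\asymp|u|^{2^N}+\sum_{i<N}|\rho_i|$. Part 3 of Theorem 1 gives (5.1), and $\mathbf x^*$ is an isolated global minimizer.

Finally, suppose (1.2) holds at $\mathbf x^*$. The gradient flow from a nearby point $\mathbf x$ stays near this strict minimizer. Integrating (1.2) along the flow bounds its length by $(C/s)(F(\mathbf x)-F^*)^s$. Its limit is a critical point, so the limit has value $F^*$ by (1.2) and equals $\mathbf x^*$. Hence
$$
\|\mathbf x-\mathbf x^*\|\le(C/s)(F(\mathbf x)-F^*)^s.
$$
On the curve $w=0$ this gives $|u|=O(|u|^{ps})$, so $s\le1/p$. ∎

## D Proof of Theorem 5

All weights are positive near $\mathbf x^*$. For small stepsizes the constraint $W\ge0$ is therefore inactive there, and $P_\alpha(\mathbf x)=\mathbf x-\Lambda_\alpha\nabla F(\mathbf x)$. Here $\Lambda_\alpha$ multiplies the $\Theta$ block by $\alpha/(1+\alpha\mu)$ and the $W$ block by $\alpha$.

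Rescale the two blocks so that the $\mathbf z$-update becomes $\mathbf y\mapsto\mathbf y-\nabla F(\mathbf y)$. If $\alpha_0$ is small, then on a fixed ball around $\mathbf x^*$ we have $\nabla^2F\preceq I$, and the $\mathbf v$-update does not increase $F$. Constants below may depend on the instance and the stepsizes, but not on $k$.

Let $\Delta=F(\mathbf x_0)-F^*$ be small. While the iterates remain in a smaller concentric ball, $F(\mathbf x_j)\le F^*+\Delta$. Since $F\ge F^*$, Taylor's theorem gives
$$
\|\nabla F(\mathbf x_j)\|\le C\sqrt\Delta,\qquad\nabla^2F(\mathbf x_j)\succeq-C\sqrt\Delta\,I.
$$
For the second bound, expand $F(\mathbf x_j+te)+F(\mathbf x_j-te)-2F(\mathbf x_j)\ge-2\Delta$ to fourth order, with $e$ a unit vector and $t=\Delta^{1/4}$.

Put $\mathbf d_j=\mathbf y_j-\mathbf x_j$, so that $\mathbf d_1=0$. Let $\bar H$ be the average Hessian on the segment from $\mathbf x_j$ to $\mathbf y_j$. Then
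$$
\mathbf z_{j+1}-\mathbf x_j=(I-\bar H)\mathbf d_j-\nabla F(\mathbf x_j),\qquad -C(\sqrt\Delta+\|\mathbf d_j\|)I\preceq\bar H\preceq I.
$$
We also have $\|\mathbf v_{j+1}-\mathbf x_j\|\le C\sqrt\Delta$. Depending on which candidate is accepted, $\mathbf d_{j+1}$ equals
$$
\frac{t_j-1}{t_{j+1}}(\mathbf z_{j+1}-\mathbf x_j)\qquad\text{or}\qquad\frac{t_j}{t_{j+1}}(\mathbf z_{j+1}-\mathbf x_j)-\frac1{t_{j+1}}(\mathbf v_{j+1}-\mathbf x_j).
$$
The three ratios lie in $[0,1]$. In both cases, therefore,
$$
\max\big\{\|\mathbf d_{j+1}\|,\ \|\mathbf x_{j+1}-\mathbf x_j\|\big\}\le\|\mathbf d_j\|+C_1\big(\|\mathbf d_j\|^2+\sqrt\Delta\big).
$$
If $4C_1^2k^2\sqrt\Delta\le1$, induction gives, for all $j\le k$,
$$
\|\mathbf d_j\|\le2C_1(j-1)\sqrt\Delta,\qquad\|\mathbf x_j-\mathbf x_0\|\le C_1k^2\sqrt\Delta.
$$

Choose $\mathbf x_0$ on the curve $w=0$ of (5.1), at distance $\varrho=c_1k^{-4/(p-2)}$ from $\mathbf x^*$. Then $\Delta\le C\varrho^p$, so $k^2\sqrt\Delta\le Cc_1^{p/2-1}\varrho$. For small $c_1$ and large $k$, the condition of the induction holds, and its bounds keep all points in the ball. They also give
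$$
\varrho/2\le\|\mathbf x_j-\mathbf x^*\|\le3\varrho/2\qquad(j\le k).
$$
This proves the distance bound. The objective bound follows because (5.1) implies $F(\mathbf x)-F^*\ge c'\|\mathbf x-\mathbf x^*\|^p$ near $\mathbf x^*$. ∎
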